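\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{indentfirst}
\usepackage[colorlinks=true]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]

\title{\textbf{A Short Proof of the KP Equation for the Baik-Rains Distribution}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zhang showed that the anti-derivative of the Baik-Rains distribution, written in the KPZ scaling variables, has a second logarithmic derivative which solves the Kadomtsev-Petviashvili (KP) equation for $t>0$. We give a short proof that can be checked by hand. The anti-derivative is the Tracy-Widom GUE distribution times an explicit factor. We observe that the formula defining this factor is, after rescaling, a linear third order evolution equation, and that KP follows by differentiating it. The computation uses only Painlev\'e II and the identities of Baik and Rains for its Lax pair.
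\end{abstract}

\section{Introduction}

A growing interface in the KPZ universality class fluctuates at time $t$ on the scale $t^{1/3}$, and the limit law remembers how the interface was started. Narrow wedge, flat and stationary initial data lead to the Tracy-Widom GUE, Tracy-Widom GOE and Baik-Rains distributions, respectively. Quastel and Remenik \cite{QR} found that the first two give self-similar solutions of the KP equation
\begin{equation}\label{kp}
\partial_t\phi+\phi\,\partial_r\phi+\tfrac1{12}\partial_r^3\phi+\tfrac14\partial_r^{-1}\partial_x^2\phi=0,
\end{equation}
and Zhang \cite{Z} found the corresponding statement for the third. Our purpose is to give a simpler proof of Zhang's theorem. We begin with the GUE case, which we need, and then recall the Baik-Rains distribution and state the result.

The subscripts $t,x,r$ denote partial derivatives. For $\phi=L_{rr}$ the last term of \eqref{kp} is read, as in \cite{QR,Z}, with $\partial_r^{-1}\partial_x^2\phi=L_{rxx}$. The left side of \eqref{kp} is then $\partial_r\mathcal E[L]$, where
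\begin{equation}\label{E}
\mathcal E[L]=L_{rt}+\tfrac12L_{rr}^2+\tfrac1{12}L_{rrrr}+\tfrac14L_{xx}.
\end{equation}
Throughout, $t>0$, $x,r\in\mathbb R$, and
\begin{equation}\label{variables}
s=t^{-1/3}r+t^{-4/3}x^2,\qquad \tau=t^{-2/3}x .
\end{equation}
A prime means $\partial_s$ and a dot means $\partial_\tau$. A function of $(s,\tau)$ is also regarded as a function of $(t,x,r)$, and on such functions
\begin{equation}\label{chain}
\partial_r=t^{-1/3}\partial_s,\qquad
\partial_x=t^{-2/3}(\partial_\tau+2\tau\partial_s),\qquad
\partial_t=-\frac1{3t}\big((s+3\tau^2)\partial_s+2\tau\partial_\tau\big).
\end{equation}

\begin{example}\label{gue}
\textbf{Tracy-Widom GUE distribution} \cite{QR}. Let $u$ be the Hastings-McLeod solution of Painlev\'e II,
\begin{equation}\label{p2}
u''=2u^3+su,\qquad u(s)\sim-\mathrm{Ai}(s)\quad\text{as }s\to+\infty,
\end{equation}
and put $v(s)=-\int_s^\infty u^2$, so that $F_{\mathrm{GUE}}(s)=\exp\int_s^\infty v$. We have $v=u^4+su^2-u'^2$, since both sides have derivative $u^2$ and vanish at $+\infty$. Let $f=\log F_{\mathrm{GUE}}(s)$. Then $f_r=-t^{-1/3}v$, $f_{rr}=-t^{-2/3}u^2$, and
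\[
t^{4/3}f_{rt}=\tfrac13\big(v+(s+3\tau^2)u^2\big),\qquad
t^{4/3}f_{rrrr}=-2u'^2-4u^4-2su^2,\qquad
t^{4/3}f_{xx}=-2v-4\tau^2u^2 .
\]
Hence $\mathcal E[f]=\frac16t^{-4/3}(u^4+su^2-u'^2-v)=0$.
\end{example}

The Baik-Rains distribution is built from two smooth real functions $a(s,\tau)$, $b(s,\tau)$, defined in \cite[(3.5), (3.6)]{BR} through the Riemann-Hilbert problem for \eqref{p2}. Following \cite{PS}, we use $\tau=2w$ in place of the parameter $w$ of \cite{BR}. Write $\tilde a=a(s,-\tau)$ and $\tilde b=b(s,-\tau)$. By \cite[Lemma 3.1(iv)]{BR}, the column $V=(a,b)^{\mathsf T}$ solves the Lax pair
\begin{equation}\label{lax}
V'=AV,\quad \dot V=MV,\qquad
A=\begin{pmatrix}0&u\\u&-\tau\end{pmatrix},\quad
M=\begin{pmatrix}u^2&-u'-\tau u\\u'-\tau u&\tau^2-s-u^2\end{pmatrix}.
\end{equation}
By part (v) of that lemma, $a=-\tilde b\,e^{\tau^3/3-\tau s}$ and $b=-\tilde a\,e^{\tau^3/3-\tau s}$, and therefore
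\begin{equation}\label{ab}
a\tilde a=b\tilde b .
\end{equation}

\begin{definition}[{\cite[(3.33), (3.35)]{BR}}]
Let
\begin{equation}\label{G}
G(s,\tau)=(2u^2+s-\tau^2)\,a\tilde a-(u'+\tau u)\,b\tilde a-(u'-\tau u)\,a\tilde b .
\end{equation}
The Baik-Rains distribution function with parameter $\tau\in\mathbb R$ is
\[
F_\tau(r)=\partial_r\big(G(r+\tau^2,\tau)\,F_{\mathrm{GUE}}(r+\tau^2)\big).
\]
\end{definition}

Our $G(s,\tau)$ is the function denoted by both $y(s,\tau/2)$ and $g(s,\tau/2)$ in \cite{Z}. Ferrari and Spohn \cite[Appendix A]{FS} express it through the resolvent of the Airy kernel, their parameter being our $\tau$. We will not need that expression.

\begin{theorem}[Zhang \cite{Z}]\label{main}
For $t>0$ and $x,r\in\mathbb R$, consider the scaled anti-derivative
\[
T(t,x,r)=(\partial_r^{-1}F_{t^{-2/3}x})(t^{-1/3}r)=F_{\mathrm{GUE}}(s)\,G(s,\tau).
\]
Then $\mathcal E[\log T]=0$. In particular, $\phi_{br}=\partial_r^2\log T$ solves the KP equation \eqref{kp}.
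\end{theorem}

\begin{remark}\label{meaning}
We have $G>0$, so the logarithm is defined everywhere. Also $(\log T)_{rxx}\to0$ as $r\to+\infty$, so $\partial_r^{-1}$ in \eqref{kp} may equally be read as $-\int_r^\infty$. Both facts are checked at the end of Section \ref{verification}.
\end{remark}

The two arguments for Theorem \ref{main} that we know of are both in \cite{Z}. One starts from a Fredholm determinant for the KPZ equation with drifted Brownian data, which gives a solution of KP \cite{LD,QR}, and takes two limits. It is stated there to be incomplete. The other clears denominators to reach a cubic expression in the derivatives of $G$ up to order five, substitutes \eqref{G}, and reports that the resulting polynomial of degree six in $a,b,\tilde a,\tilde b$ vanishes. The proof below needs neither the determinant nor this expansion. It shows that \eqref{G} is a linear equation $R=0$ for $Y=t^{1/3}G$, and that $\mathcal E[\log T]=\partial_r(R/Y)$.

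The guiding idea is the classical binary Darboux transformation \cite{MS,CSY}, in which a KP tau function is multiplied by an anti-derivative of the product of a wave function and an adjoint wave function. Here $a$ and $\tilde a$ play these two roles. Darboux transformations of Airy kernel determinants appear in \cite{BC,CGRT}, and sorting an equation by powers of $1/Y$ is familiar from the singular manifold method \cite{WTC}. We use no theorem from these works. Our case is shorter than the general one because \eqref{ab} allows us to eliminate the product $a_r\tilde a_r$, which leaves closed equations for $Y$.

\section{Proof of Theorem \ref{main}}

Let $f=\log F_{\mathrm{GUE}}(s)$ as above, and from now on set
\[
\phi=f_{rr}=-t^{-2/3}u(s)^2,\qquad Y=t^{1/3}G(s,\tau).
\]
The proof rests on three equations, which are verified in Section \ref{verification}.

\begin{lemma}\label{three}
For $t>0$ and $x,r\in\mathbb R$,
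\begin{gather}
R:=Y_t+\tfrac13Y_{rrr}+2\phi Y_r=0,\label{Yt}\\
Y_x^2=Y_{rr}^2+4\phi Y_r^2,\label{Yx}\\
Y_{xx}=Y_{rrrr}+4\phi Y_{rr}+8\phi_rY_r.\label{Yxx}
\end{gather}
\end{lemma}

\begin{proof}[Proof of Theorem \ref{main}]
Put $\ell=\log Y$. Adding a function of $t$ to $L$ does not change $\mathcal E[L]$, so
\[
\mathcal E[\log T]=\mathcal E[f+\ell]=\mathcal E[f]+\mathcal E[\ell]+\phi\,\ell_{rr},
\]
and $\mathcal E[f]=0$ by Example \ref{gue}. Any smooth positive function $Y$ satisfies
\[
Y^2(\ell_{rrrr}+6\ell_{rr}^2)=YY_{rrrr}-4Y_rY_{rrr}+3Y_{rr}^2 .
\]
Together with the quotient rule for $\ell_{rt}$, $\ell_{xx}$ and $\ell_{rr}$, this gives
\[
\mathcal E[\log T]=\frac{Y_{rt}+\frac1{12}Y_{rrrr}+\frac14Y_{xx}+\phi Y_{rr}}{Y}
-\frac{Y_r\big(Y_t+\frac13Y_{rrr}+\phi Y_r\big)+\frac14\big(Y_x^2-Y_{rr}^2\big)}{Y^2}.
\]
The first numerator is $R_r$ by \eqref{Yxx}, and the second is $Y_rR$ by \eqref{Yx}. Thus $\mathcal E[\log T]=\partial_r(R/Y)$, which vanishes by \eqref{Yt}.
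\end{proof}

\begin{remark}
Lemma \ref{three} involves only derivatives of $Y$. Hence the same proof shows that, for every constant $c\ge0$, the function $\partial_r^2\log\big(F_{\mathrm{GUE}}(s)(G(s,\tau)+ct^{-1/3})\big)$ solves \eqref{kp} for $t>0$.
\end{remark}

\section{Verification of the Three Equations}\label{verification}

\begin{proof}[Proof of Lemma \ref{three}]
\emph{First derivatives of $G$.} Let $W$ be the row $(\tilde a,-\tilde b)$. With $J=\mathrm{diag}(1,-1)$ we have $JA(-\tau)^{\mathsf T}J=-A(\tau)$ and $JM(-\tau)^{\mathsf T}J=M(\tau)$, so \eqref{lax} gives the adjoint equations $W'=-WA$ and $\dot W=-WM$. By \eqref{ab}, definition \eqref{G} says that $G=WMV=W\dot V$. When we differentiate, the terms coming from $W$ and $V$ cancel:
\begin{align}
G'&=-WA\dot V+W(\dot AV+A\dot V)=W\dot AV=b\tilde b=a\tilde a,\label{Gs}\\
\dot G&=-WM^2V+W\dot MV+WM^2V=u(a\tilde b-b\tilde a)-2\tau a\tilde a .\label{Gtau}
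\end{align}
(These formulas are known: see \cite[(3.39)]{PS} for $G=W\dot V$, \cite[(3.34)]{BR} for $G'$, and \cite[Section 3]{Z} for $\dot G$.) Since $a'=ub$ and $\tilde a'=u\tilde b$, we conclude from \eqref{chain} and \eqref{ab} that
\begin{equation}\label{basic}
Y_r=a\tilde a,\qquad Y_x=a\tilde a_r-a_r\tilde a,\qquad a_r\tilde a_r=-\phi Y_r .
\end{equation}
We also record, from \eqref{lax},
\begin{equation}\label{second}
a''=u^2a+(u'-\tau u)b,\qquad \tilde a''=u^2\tilde a+(u'+\tau u)\tilde b .
\end{equation}

\emph{Equation \eqref{Yt}.} Apply \eqref{chain}, then insert \eqref{G}, \eqref{Gs} and \eqref{Gtau}:
\begin{align*}
3t^{2/3}Y_t&=G-(s+3\tau^2)G'-2\tau\dot G\\
&=2u^2a\tilde a-(u'-\tau u)b\tilde a-(u'+\tau u)a\tilde b\\
&=6u^2a\tilde a-(a\tilde a)'' .
\end{align*}
The last step uses \eqref{second} and $a'\tilde a'=u^2a\tilde a$. Dividing by $t^{2/3}$ gives $3Y_t=-6\phi Y_r-Y_{rrr}$.

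\emph{Equation \eqref{Yx}.} By \eqref{basic},
\[
Y_{rr}^2-Y_x^2=(a\tilde a_r+a_r\tilde a)^2-(a\tilde a_r-a_r\tilde a)^2=4a\tilde a\,a_r\tilde a_r=-4\phi Y_r^2 .
\]

\emph{Equation \eqref{Yxx}.} By \eqref{lax} and \eqref{second}, $\dot a+2\tau a'=u^2a-(u'-\tau u)b=2u^2a-a''$. This is the first of the heat equations
\[
a_x=-a_{rr}-2\phi a,\qquad \tilde a_x=\tilde a_{rr}+2\phi\tilde a .
\]
The second follows by $x\mapsto-x$, which fixes $\phi$ and exchanges $a$ with $\tilde a$. Now differentiate $Y_x=a\tilde a_r-a_r\tilde a$ in $x$. The terms with an undifferentiated $\phi$ cancel, leaving
\begin{align*}
Y_{xx}&=a_{rrr}\tilde a-a_{rr}\tilde a_r-a_r\tilde a_{rr}+a\tilde a_{rrr}+4\phi_ra\tilde a\\
&=(a\tilde a)_{rrr}-4(a_r\tilde a_r)_r+4\phi_ra\tilde a .
\end{align*}
By \eqref{basic} this is $Y_{rrrr}+4(\phi Y_r)_r+4\phi_rY_r$, as required.
\end{proof}

\begin{proof}[Proof of Remark \ref{meaning}]
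Fix $t$ and $x$. We use the asymptotics in \cite[(2.3), (2.4), Lemma 3.1(ii)]{BR}; the bounds on $u'$ follow from those on $u$ by integrating \eqref{p2}.

As $s\to-\infty$, $u$ and $u'$ grow at most polynomially, while each of $a,\tilde a,-b,-\tilde b$ has the form $\exp(-\frac{\sqrt2}3|s|^{3/2}+O(|s|))$. So $G\to0$, and $G'=a\tilde a>0$ near $-\infty$. Hence $G>0$ near $-\infty$. The product $GF_{\mathrm{GUE}}$ is nondecreasing in $s$, because its derivative is a distribution function \cite[Section 3]{BR}. Thus $G>0$ everywhere, and $1/G$ is bounded as $s\to+\infty$.

As $s\to+\infty$, $u$ and $u'$ are $O(e^{-cs^{3/2}})$ for some $c>0$, while $a,\tilde a,b,\tilde b$ are $O(e^{|\tau|s})$. By \eqref{basic},
\[
(\log T)_{rx}=-2xt^{-5/3}u^2+t^{-2/3}\partial_r\big(u(a\tilde b-b\tilde a)/G\big).
\]
By \eqref{p2} and \eqref{lax}, its $x$-derivative is a polynomial in $s,u,u',a,\tilde a,b,\tilde b,1/G$ in which every term contains $u$ or $u'$. It therefore tends to $0$.
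\end{proof}

\end{document}
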